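# SHARP DELAY CONDITIONS FOR ASYNCHRONOUS GENERATING SET SEARCH WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griffin, Kolda, and Lewis proved that asynchronous generating set search (GSS) for linearly constrained problems satisfies $\liminf_k\chi(x_k)=0$ when evaluation delays are bounded, where $\chi$ measures stationarity. We determine exactly which delays this algorithm tolerates. The setting is that of infinite runs with no stopping tolerance, a quadratic forcing function, and an objective that is bounded below and has a bounded Lipschitz gradient. Delays are described by bounds $\tau_m$ on the durations of successive asynchronous rounds. We show that $\lim_k\chi(x_k)=0$ is guaranteed if and only if the $\tau_m$ are bounded. The $\liminf$ result is guaranteed if and only if $\sum_m2^{-(\tau_m+\dots+\tau_{m+L-1})}$ diverges for every $L$. When $\tau_m=\tau$, at most $O(\varepsilon^{-2\tau}\log(1/\varepsilon))$ rounds contain an iterate with $\chi>\varepsilon$. For integer $\tau$ this order is attained by two-variable linear programs on boxes that grow as $\varepsilon$ decreases, so the delay enters the exponent of the complexity. We also prove that $\chi(x_k)\to0$ almost surely for a class of unbounded random delays. Finally, we give a modified algorithm with an $O(\varepsilon^{-2})$ bound under arbitrary finite delays.

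**Key words.** derivative-free optimization, direct search, generating set search, linear constraints, asynchronous computation, unbounded delays, worst-case complexity

**AMS subject classifications.** 90C56, 90C30, 65K05, 65Y05

## 1. Introduction

Generating set search (GSS) minimizes a function by sampling it along a finite set of directions and shortening the step when no sample is good enough. In asynchronous GSS each direction has its own step length and is sampled again as soon as its last evaluation returns. The approach originates with Hough, Kolda, and Torczon [11]. It was analyzed by Kolda and Torczon [14] and recast in manager–worker form by Kolda [12]. Griffin, Kolda, and Lewis [9] extended it to linear constraints.

The main theorem of [9], Theorem 3.13, states that $\liminf_k\chi(x_k)=0$ for the stationarity measure $\chi$ of §3.1. It assumes an objective that is bounded below, a bounded level set, a Lipschitz gradient, and uniformly bounded delays. It gives no rate and leaves room for nonstationary accumulation points. We know of no later strengthening; see [15] for a recent account of parallel direct search.

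More is known about synchronous methods [6]. Vicente [18] proved an $O(\varepsilon^{-2})$ complexity bound for unconstrained direct search. Complexity under linear constraints was studied by Gratton, Royer, Vicente, and Zhang [8] and by Roberts and Royer [17]. For a line-search method with bound constraints, Brilli, Cristofari, Liuzzi, and Lucidi [3] bounded the total number of iterations with $\chi\ge\varepsilon$. Unbounded delays have been treated for asynchronous fixed-point and gradient methods [2, 10, 16, 19]. None of these analyses covers directions that compete with separate step lengths.

This competition is the main difficulty. While a useful direction waits for its evaluations, a poor direction can halve its step many times and then succeed with a negligible decrease. That success restarts every direction. We measure this effect exactly, using bounds $\tau_0,\tau_1,\dots$ on the durations of successive *rounds*. A round is a period in which all initially pending points leave the queue.

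For the forcing function $\rho(\Delta)=\alpha\Delta^2$, under the assumptions of [9] on the objective and the directions, and for positive integers $\tau_m$, we prove the following. "Guaranteed" means valid for all problems, parameter values, and infinite runs with the given delays.

1. The limit $\lim_k\chi(x_k)=0$ is guaranteed if and only if $\sup_m\tau_m<\infty$ (Theorems 3.11 and 4.5). In particular it holds under the hypotheses of [9].

2. The weaker conclusion $\liminf_k\chi(x_k)=0$ is guaranteed if and only if
$$\sum_{m\ge0}2^{-W_m(L)}=\infty\quad\text{for every }L\ge1,\qquad W_m(L)=\tau_m+\dots+\tau_{m+L-1}\tag{1.1}$$
(Theorems 3.12 and 4.4). For a nondecreasing bound $\eta_k$ on the delay at iteration $k$, the criterion becomes $\liminf_k\eta_k/\log k=0$ (Corollary 4.6).

3. If $\tau_m=\tau$, the worst-case number of rounds containing an iterate with $\chi>\varepsilon$ is $\Theta(\varepsilon^{-2\tau}\log(1/\varepsilon))$ (Theorems 3.11 and 4.2). Here the diameter of the feasible region is unrestricted.

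4. For random delays satisfying Condition 3.6, which allows exponential evaluation times, $\chi(x_k)\to0$ almost surely (Theorem 3.13).

5. After a change to the acceptance test and the restart step, an $O(\varepsilon^{-2})$ bound holds under arbitrary finite delays (Theorem 5.1).

None of the positive results needs a bounded level set. The convergence statements in items 1, 2, and 4 need only a bounded, uniformly continuous gradient. Throughout, the stopping tolerance is zero, as it must be in the asymptotic theorem of [9].

We write the problem as
$$\text{minimize }f(x)\quad\text{subject to }x\in\Omega=\{x\in\mathbb R^n: a_i^Tx\le b_i\text{ for all }i\},\tag{1.2}$$
with finitely many unit vectors $a_i$. This covers the formulation in [9]. Two-sided inequalities are split, and equalities are eliminated with an orthonormal basis of their nullspace, which is where [9] measures distances.

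Section 2 recalls the algorithm, and §3 proves the convergence results. Their sharpness is shown in §4. The modified algorithm is analyzed in §5, and §6 concludes.

## 2. Asynchronous GSS with linear constraints

### 2.1. Algorithm notation

For $x\in\Omega$ and $\Delta>0$, let $N(x,\Delta)$ be the cone generated by the $a_i$ with $b_i-a_i^Tx\le\Delta$, and let $T(x,\Delta)$ be its polar. Then $x+\Delta d\in\Omega$ for every unit vector $d\in T(x,\Delta)$.

The parameters are:

- a point $x_0\in\Omega$ and an initial step $\delta_0>0$;
- a restart step $\Delta_{\min}>0$;
- a radius $\Delta_{\rm act}>0$, called $\epsilon_{\max}$ in [9];
- a queue limit $q\ge0$ and a forcing function $\rho$.

A finite set of unit vectors *conforms* at $(x,\delta)$ if it contains a generating set for $T(x,\min\{\delta,\Delta_{\rm act}\})$. Directions along which no positive step from the current point is feasible are discarded on entry.

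At iteration $k$ the best point is $x_k$ and the direction set is $\mathcal D_k$. Each $d\in\mathcal D_k$ has a step $\Delta_k(d)$. The smallest step is $\delta_k$ and the largest is $\theta_k$. To *restart* at $(x,\delta)$ is to choose a set that conforms at $(x,\delta)$ and give every direction the step $\delta$.

**Algorithm 1** (asynchronous GSS [9]). Restart at $(x_0,\delta_0)$. For $k=0,1,\dots$ do the following.

1. For each $d\in\mathcal D_k$ that has no trial point with parent $x_k$ in the queue, submit $y=x_k+td$, where $t\le\Delta_k(d)$ is as large as feasibility permits. Record $\mathrm{Parent}(y)=x_k$ and $\mathrm{Step}(y)=\Delta_k(d)$.

2. Collect a nonempty set $\mathcal Y_k$ of evaluated points from the queue.

3. The iteration is *successful* if some $y\in\mathcal Y_k$ satisfies $f(y)<f(x_k)$ and
$$f(y)<f(\mathrm{Parent}(y))-\rho(\mathrm{Step}(y)).\tag{2.1}$$
In that case accept any such $y$ as $x_{k+1}$ and set $\delta_{k+1}=\max\{\mathrm{Step}(y),\Delta_{\min}\}$. Restart at $(x_{k+1},\delta_{k+1})$ and prune the queue to at most $q$ points.

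4. Otherwise set $x_{k+1}=x_k$, and halve the step of each direction whose trial point with parent $x_k$ lies in $\mathcal Y_k$. If some step was halved, let $\delta_{k+1}$ be the new smallest step, and append directions with step $\delta_{k+1}$ so that $\mathcal D_{k+1}$ conforms at $(x_k,\delta_{k+1})$. If none was halved, nothing changes.

The queue includes the points under evaluation. As in the theory of [9], we consider infinite runs, so the queue is never empty in Step 2. The pseudocode in [9] marks a discarded direction with step zero. We omit such directions from $\delta_k$, in agreement with [9, §§2.3 and 3.4].

### 2.2. Epochs

Let $z_0=x_0,z_1,\dots$ be the successive best points. The *epoch* of $z_j$ is the interval of iterations with $x_k=z_j$. In an epoch that starts at iteration $a$, every step has the form $2^{-i}\delta_a$ with $i\ge0$. At an unsuccessful iteration, each of $\delta_k$ and $\theta_k$ is either kept or halved. By induction,
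$$\underline\Delta:=\min\{\delta_0,\Delta_{\min}\}\le\delta_a\le\overline\Delta:=\max\{\delta_0,\Delta_{\min}\}.$$
The parent of $z_j$ need not be $z_{j-1}$, because trial points can survive pruning.

## 3. Theoretical properties

### 3.1. Definitions and terminology

Let $v_K$ denote the projection of $v$ onto a closed convex cone $K$. If a finite set $\mathcal G$ of unit vectors generates $K\ne\{0\}$, put
$$\kappa(\mathcal G)=\inf_{v_K\ne0}\ \max_{d\in\mathcal G}\frac{v^Td}{\|v_K\|}.$$
The stationarity measure is
$$\chi(x)=\max\{-\nabla f(x)^Tw:\ x+w\in\Omega,\ \|w\|\le1\}.$$
It is nonnegative and vanishes exactly at the KKT points of (1.2). We use one geometric fact, due to Kolda, Lewis, and Torczon.

**Proposition 3.1** ([13]; see also [9, Proposition 3.1]). *There is $\nu_{\min}>0$, depending only on the $a_i$, with the following property. If $x\in\Omega$, $x+w\in\Omega$, $\|w\|\le1$, $\Delta>0$, and $v\in\mathbb R^n$, then*
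$$w^Tv\le\|v_{T(x,\Delta)}\|+\frac{\Delta}{\nu_{\min}}\|v_{N(x,\Delta)}\|.$$

### 3.2. Assumptions and conditions

#### 3.2.1. The directions, the forcing function, and the objective

The next four hypotheses are in force throughout the paper. They follow from those of [9, Theorem 3.13].

**Condition 3.2.** There is $\kappa_{\min}>0$ such that every generating set used for a nonzero cone has $\kappa(\mathcal G)\ge\kappa_{\min}$.

**Condition 3.3.** The function $\rho$ is positive and nondecreasing on $(0,\infty)$, and $\rho(t)/t\to0$ as $t\downarrow0$.

**Assumption 3.4.** The quantity $f_{\rm gap}=f(x_0)-\inf_\Omega f$ is finite.

**Assumption 3.5.** The function $f$ is continuous on $\Omega$ and differentiable at each point of $\mathcal F=\{x\in\Omega:f(x)\le f(x_0)\}$. For $x,y\in\mathcal F$,
$$\|\nabla f(x)\|\le\gamma,\qquad\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|),$$
where $\gamma>0$, the function $\omega$ is nondecreasing, and $\omega(t)\to0$ as $t\downarrow0$.

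The *standard case* is $\omega(t)=Mt$ together with $\rho(\Delta)=\alpha\Delta^2$.

#### 3.2.2. The asynchronicity

An interval of iterations $\{k,\dots,k'-1\}$ is a *round* if every point in the queue after Step 1 of iteration $k$ is collected or pruned before iteration $k'$. Such intervals are a customary unit of asynchronous time; compare [2, 16].

A *clock* is a nondecreasing sequence $(t_k)$ such that $t_{k'+1}-t_k\ge1$ whenever a point submitted at iteration $k$ is collected at iteration $k'$. The *duration* of $\{k,\dots,k'-1\}$ is $t_{k'}-t_k$. A run *obeys* $(\tau_m)$ if, for some clock, its iterations split into consecutive rounds $I_0,I_1,\dots$ with $I_m$ of duration at most $\tau_m$.

The sequence $t_k=k$ is always a clock. Condition 3.7 of [9] requires a point submitted at iteration $k$ to leave the queue by iteration $k+\eta$. It therefore implies that the run obeys $\tau_m=\eta+1$.

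Wall time is also a clock if every evaluation takes at least one time unit. If, in addition, no point stays in the queue longer than $\tau$ units and the manager's work takes no time, then the run obeys $\tau_m=\tau$ for any number of processors.

For random delays, let $\mathcal H_k$ be the $\sigma$-algebra of the history through Step 1 of iteration $k$. The next condition is used only in Theorem 3.13.

**Condition 3.6.** There are an integer $B\ge1$ and $p>0$ such that, for every $k$, the conditional probability given $\mathcal H_k$ that $\{k,\dots,k+B-1\}$ is a round is at least $p$.

For example, suppose $c$ workers serve a first-in first-out queue whose size never exceeds $B$. Suppose evaluation times are independent exponentials with a common mean, and one point is collected per iteration. The oldest point finishes next with probability at least $1/c$, so Condition 3.6 holds with $p=c^{-B}$.

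### 3.3. Bounding the length of an epoch

The first part of the next lemma is the stationarity estimate of [13], adapted to Assumption 3.5. The second part is a version of the known continuity estimate for $\chi$ [5]. Define
$$\psi(\Delta)=\frac1{\kappa_{\min}}\Big(\omega(\Delta)+\frac{\rho(\Delta)}\Delta\Big)+\frac{\gamma\Delta}{\nu_{\min}}.$$
In the standard case $\psi(\Delta)=C\Delta$, where $C=(M+\alpha)/\kappa_{\min}+\gamma/\nu_{\min}$.

**Lemma 3.7.** *Let $x,y\in\mathcal F$.*

(i) *Let $\mathcal G$ generate $T(x,\Delta)$ as in Condition 3.2. If $f(x+\Delta d)\ge f(x)-\rho(\Delta)$ for all $d\in\mathcal G$, then $\chi(x)\le\psi(\Delta)$.*

(ii) *With $r=\|x-y\|$, we have $|\chi(x)-\chi(y)|\le\omega(r)+2\gamma r$.*

*Proof.* (i) Put $v=-\nabla f(x)$. Take $d\in\mathcal G$ with $v^Td>\omega(\Delta)$, and let $\phi(t)=f(x+td)$ on $[0,\Delta]$. Whenever $\phi(t)\le\phi(0)$, the point $x+td$ lies in $\mathcal F$, so $\phi'(t)\le-v^Td+\omega(\Delta)<0$. Hence the largest interval $[0,t^*]$ on which $\phi\le\phi(0)$ is all of $[0,\Delta]$. The mean value theorem gives
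$$v^Td\le\omega(\Delta)+\rho(\Delta)/\Delta.$$
This bound is trivial for the other $d\in\mathcal G$. Thus $\kappa_{\min}\|v_{T(x,\Delta)}\|\le\omega(\Delta)+\rho(\Delta)/\Delta$, and Proposition 3.1 gives the claim.

(ii) Let $w$ attain $\chi(x)$, and put $w'=(x+w-y)/(1+r)$. Then $y+w'\in\Omega$, $\|w'\|\le1$, and $\|w-w'\|\le2r$. Therefore
$$\chi(x)\le-\nabla f(y)^Tw+\omega(r)\le\chi(y)+2\gamma r+\omega(r).$$
Now exchange $x$ and $y$. ∎

The largest step cannot fall too slowly, and the smallest cannot fall too quickly.

**Lemma 3.8.** *Consider an epoch with best point $x$ that starts at iteration $a$ with $\mathcal D_a\neq\emptyset$, and let $k$ belong to it.*

(i) *If $\{k,\dots,k'-1\}$ is a round of unsuccessful iterations, then $\theta_{k'}\le\theta_k/2$.*

(ii) *Let $\Delta=2^{-i}\delta_a$ with $i\ge0$, and suppose $\theta_k<\Delta\le\Delta_{\rm act}$. Then the algorithm has used a generating set $\mathcal G$ of $T(x,\Delta)$ such that every point $x+\Delta d$, $d\in\mathcal G$, was collected in iterations $a,\dots,k-1$ with parent $x$ and step $\Delta$.*

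(iii) *For any clock, $\delta_k\ge2^{-(t_k-t_a)}\delta_a$.*

*Proof.* (i) Each direction with step $\theta_k$ has a trial point in the queue after Step 1 of iteration $k$. Nothing is pruned during the round, so all these steps are halved. The other steps are already at most $\theta_k/2$. An appended direction receives a step no larger than one that has just been halved.

(ii) The smallest step starts at $\delta_a$, is at most halved in each iteration, and is below $\Delta$ at iteration $k$. When it first equals $\Delta$, the direction set contains a generating set $\mathcal G$ of $T(x,\Delta)$, and all steps are at least $\Delta$. Before iteration $k$, the step of each $d\in\mathcal G$ is therefore halved from $\Delta$ to $\Delta/2$. This happens only when the corresponding trial point is collected. That point is $x+\Delta d$, since $x+\Delta d$ is feasible.

(iii) The smallest step falls from $\Delta$ to $\Delta/2$ only when a point with parent $x$ and step $\Delta$ is collected. That point was submitted no earlier than the iteration at which the smallest step first equaled $\Delta$. So each halving takes at least one unit of time. ∎

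For $\varepsilon>0$, choose $\sigma(\varepsilon)\in(0,\min\{\Delta_{\rm act},\overline\Delta\}]$ such that $\psi\le\varepsilon$ on $(0,\sigma(\varepsilon)]$. Put
$$L(\varepsilon)=2+\lceil\log_2(\overline\Delta/\sigma(\varepsilon))\rceil .$$
Also choose $r(\varepsilon)>0$ with $\omega(r(\varepsilon))+2\gamma r(\varepsilon)\le\varepsilon/2$.

**Proposition 3.9.** *Let $J_0,\dots,J_m$ be any consecutive rounds, of total duration at most $W$.*

(i) *An epoch whose best point has $\chi>\varepsilon$ meets at most $L(\varepsilon)$ of them.*

(ii) *Suppose $m\ge L(\varepsilon)+1$, the point $y$ is collected in $J_m$, and $\chi(\mathrm{Parent}(y))>\varepsilon$. Then $\mathrm{Step}(y)\ge2^{-W}\underline\Delta$.*

*Proof.* (i) Write $L(\varepsilon)=\ell+2$. Suppose an epoch with best point $x$ and first iteration $a$ meets $\ell+3$ consecutive rounds. The middle $\ell+1$ rounds then consist of unsuccessful iterations of this epoch. If $\mathcal D_a$ were empty, nothing would be submitted in the epoch, and the queue would be empty after one such round. This is impossible in an infinite run.

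Let $\Delta=2^{-\ell}\delta_a\le\sigma(\varepsilon)$. By Lemma 3.8(i), $\theta_k<\Delta$ at the first iteration $k$ of the last of these rounds. The points in Lemma 3.8(ii) have parent $x$ and were collected at unsuccessful iterations of the epoch, so they violate (2.1). Lemma 3.7(i) gives $\chi(x)\le\varepsilon$.

(ii) Since $J_{m-1}$ is a round, $y$ was submitted in $J_{m-1}$ or $J_m$. If the epoch of its parent had begun in or before $J_0$, it would meet $J_0,\dots,J_{m-1}$, contrary to (i). So that epoch begins after $J_0$, and Lemma 3.8(iii) applies. ∎

### 3.4. Globalization

Sufficient decrease is measured from the parent, so the decreases do not telescope. Pruning, however, limits their overlap.

**Proposition 3.10.** *Every run satisfies $\sum_{j\ge1}\rho(\mathrm{Step}(z_j))\le(q+1)f_{\rm gap}$.*

*Proof.* Let $z_{\pi(j)}$ be the parent of $z_j$. By (2.1),
$$\rho(\mathrm{Step}(z_j))<\sum_{i=\pi(j)+1}^{j}\big(f(z_{i-1})-f(z_i)\big),$$
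and all terms on the right are positive. Fix $i$. If $\pi(j)<i<j$, then $z_j$ was in the queue when $z_i$ was accepted, and it survived the pruning. There are at most $q$ such indices $j$. Counting also $j=i$, the $i$th term occurs at most $q+1$ times when we sum over $j$. ∎

### 3.5. Global convergence

For bounded delays we obtain a full limit and a rate.

**Theorem 3.11.** *Suppose Conditions 3.2 and 3.3 and Assumptions 3.4 and 3.5 hold, and a run of Algorithm 1 obeys $\tau_m=\tau\ge1$. Then*
$$\lim_{k\to\infty}\chi(x_k)=0,$$
*and every accumulation point is a KKT point. The number of rounds containing an iterate with $\chi(x_k)>\varepsilon$ is at most*
$$L(\varepsilon)\Big(1+\frac{(q+1)f_{\rm gap}}{\rho(s(\varepsilon))}\Big),\qquad s(\varepsilon)=\min\{r(\varepsilon),\,2^{-\tau L(\varepsilon/2)}\underline\Delta\}.\tag{3.1}$$
*In the standard case this is $O(\varepsilon^{-2\tau}\log(1/\varepsilon))$ as $\varepsilon\downarrow0$. The constant depends only on $\tau,M,\gamma,f_{\rm gap},\kappa_{\min},\nu_{\min}$, and the scalar parameters of the algorithm.*

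*Proof.* Let $j\ge1$ and $\chi(z_j)>\varepsilon$. If $\mathrm{Step}(z_j)\le r(\varepsilon)$, then Lemma 3.7(ii) shows that the parent of $z_j$ has $\chi>\varepsilon/2$. The parent's epoch then meets at most $L(\varepsilon/2)$ rounds, so Lemma 3.8(iii) gives $\mathrm{Step}(z_j)\ge2^{-\tau L(\varepsilon/2)}\underline\Delta$. In every case, therefore, $\mathrm{Step}(z_j)\ge s(\varepsilon)$.

By Proposition 3.10, at most $1+(q+1)f_{\rm gap}/\rho(s(\varepsilon))$ best points have $\chi>\varepsilon$. Each of their epochs meets at most $L(\varepsilon)$ rounds. This proves (3.1), and the limit follows because rounds are finite. The claim about accumulation points holds because $\mathcal F$ is closed and $\chi$ is continuous on it.

In the standard case, for small $\varepsilon$, take $\sigma(\varepsilon)=\varepsilon/C$ and $r(\varepsilon)=\varepsilon/(2M+4\gamma)$. Then $L(\varepsilon)\le\log_2(8C\overline\Delta/\varepsilon)$ and $2^{L(\varepsilon/2)}\le16C\overline\Delta/\varepsilon$. Substituting in (3.1) gives the stated order. ∎

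The conclusion of [9] survives under much weaker delay conditions.

**Theorem 3.12.** *Suppose Conditions 3.2 and 3.3 and Assumptions 3.4 and 3.5 hold, and a run of Algorithm 1 obeys a sequence $(\tau_m)$ such that*
$$\sum_{m\ge0}\rho\big(2^{-W_m(L)}\underline\Delta\big)=\infty\quad\text{for every }L\ge1.\tag{3.2}$$
*Then $\liminf_k\chi(x_k)=0$. For $\rho(\Delta)=\alpha\Delta^2$, condition (3.2) is equivalent to (1.1).*

*Proof.* Suppose $\chi(x_k)>\varepsilon$ from round $m_0$ on, and let $L=L(\varepsilon)$. For $m\ge m_0$, the rounds $I_{m+L+1},\dots,I_{m+2L}$ contain a successful iteration. Otherwise one epoch would meet all of them and the next round as well, contrary to Proposition 3.9(i).

The point accepted there was submitted in $I_{m+L}$ or later, so its parent has $\chi>\varepsilon$. By Proposition 3.9(ii) with $J_0=I_m$, its step is at least $2^{-W_m(2L+1)}\underline\Delta$. A given accepted point serves at most $L$ values of $m$. Hence Proposition 3.10 gives
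$$\sum_{m\ge m_0}\rho\big(2^{-W_m(2L+1)}\underline\Delta\big)\le L(q+1)f_{\rm gap},$$
which contradicts (3.2).

For the last claim, let $\lambda,\mu\in(0,1)$ and choose an integer $N$ with $\mu^N\le\lambda$. The arithmetic–geometric mean inequality gives
$$\mu^{W_m(NL)}\le\prod_{i=0}^{N-1}\lambda^{W_{m+iL}(L)/N}\le\frac1N\sum_{i=0}^{N-1}\lambda^{W_{m+iL}(L)}.\tag{3.3}$$
So the existence of an $L$ with $\sum_m\lambda^{W_m(L)}<\infty$ does not depend on $\lambda\in(0,1)$. Compare $\lambda=1/4$ with $\lambda=1/2$. ∎

Random delays can be unbounded and still give the full limit.

**Theorem 3.13.** *Let $\rho(\Delta)=\alpha\Delta^2$. Suppose Conditions 3.2 and 3.6 and Assumptions 3.4 and 3.5 hold, and the run of Algorithm 1 is almost surely infinite. Then $\chi(x_k)\to0$ almost surely.*

*Proof.* Use the clock $t_k=k$. Fix $\varepsilon>0$, and put $r=r(\varepsilon)$, $L=L(\varepsilon/2)$, and $N=2L+2$. By Condition 3.6, almost surely every trial point leaves the queue. The run then splits into rounds, and epochs with $\chi>\varepsilon$ are finite. It suffices to show that almost surely only finitely many best points have $\chi>\varepsilon$.

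Call an interval of $NB$ iterations *calm* if it consists of $N$ rounds of $B$ iterations each. The interval that starts at a given stopping time is calm with conditional probability at least $p^N$.

Call a best point *$i$-large* if it is $x_0$ or its step exceeds $r/(2(i+1)^2)$. By Proposition 3.10, the number of $i$-large points is at most
$$n_i=1+\frac{4(q+1)f_{\rm gap}(i+1)^4}{\alpha r^2}.$$
Let $E_i$ be the event that, for some $i$-large point, the $\lfloor i/2\rfloor$ iterations counted from the start of its epoch contain no calm interval. The starts of the epochs of the first, second, and subsequent $i$-large points are stopping times. Hence
$$\mathbb P(E_i)\le n_i(1-p^N)^{\lfloor i/(2NB)\rfloor}.$$
These bounds are summable, so almost surely only finitely many $E_i$ occur.

Now suppose infinitely many best points have $\chi>\varepsilon$. For such a point $y_0$, put $y_{l+1}=\mathrm{Parent}(y_l)$, and let $i$ be the first index for which $y_i$ is $i$-large. For fixed $i$ there are finitely many $i$-large points. Since all epochs are now finite, each has finitely many descendants in generation $i$. So arbitrarily large values of $i$ arise.

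For $l<i$ we have $\mathrm{Step}(y_l)\le r/(2(l+1)^2)$, and these bounds sum to less than $r$. Thus $\chi(y_l)>\varepsilon/2$ for all $l\le i$. We show that $E_i$ occurs when $i$ is large.

Suppose it does not. Then calm rounds $J_0,\dots,J_{2L+1}$ lie among the $\lfloor i/2\rfloor$ iterations counted from the start of the epoch of $y_i$. Each generation takes at least one iteration, so $y_{\lceil i/2\rceil}$ is accepted no earlier than the last iteration of $J_{2L+1}$.

Let $y_l$ be the earliest of $y_{i-1},\dots,y_{\lceil i/2\rceil}$ to be accepted in or after $J_{L+1}$. Its parent's epoch starts no later than the first iteration of $J_{L+1}$. By Proposition 3.9(i), that epoch ends before $J_{2L+1}$. Hence $y_l$ is collected in one of $J_{L+1},\dots,J_{2L+1}$, and Proposition 3.9(ii) gives
$$2^{-NB}\underline\Delta\le\mathrm{Step}(y_l)\le2r/i^2 .$$
This is false for large $i$. So infinitely many $E_i$ occur, which is an event of probability zero. Finally, let $\varepsilon$ run through $1,1/2,1/3,\dots$. ∎

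## 4. Sharpness of the results

### 4.1. A schedule

All examples use $\rho(\Delta)=\Delta^2$, $\delta_0=\Delta_{\min}=1/2$, $x_0=0$, and $t_k=k$. The values of $q$ and $\Delta_{\rm act}$, and the pruning rule, are arbitrary. The feasible region is a compact box in dimension $n\le3$, and the gradient is Lipschitz. The directions are the signed coordinate vectors, which conform everywhere with $\kappa_{\min}=\nu_{\min}=n^{-1/2}$. Thus all hypotheses of [9] other than the delay bound hold.

Given positive integers $\tau_m$, put $k_m=\tau_0+\dots+\tau_{m-1}$ and $I_m=\{k_m,\dots,k_{m+1}-1\}$. In each epoch one direction is *favored*. The schedule has two rules.

- A trial point of the favored direction is collected in the iteration in which it is submitted.
- Every other point in the queue is collected at the last iteration of the current $I_m$.

Each $I_m$ is then a round, so the run obeys $(\tau_m)$. If $\tau_m=\eta+1$, the run also satisfies the delay condition of [9]. We say that a trial point *passes* if it satisfies (2.1).

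**Lemma 4.1.** *Suppose an epoch starts at iteration $a$ with best point $z$, with $\delta_a=1/2$, and with no passing point in the queue. Let iterations $a,\dots,a+\ell-1$ meet at most $h$ of the rounds $I_m$. Let $d$ be a signed coordinate vector such that*

(i) *$z+2^{-\ell}d\in\Omega$, and $2^{-\ell}$ is the first of the steps $1/2,1/4,\dots$ that passes along $d$;*

(ii) *$f(z+td')\ge f(z)-2^{-h}t$ for every other signed coordinate vector $d'$ and every $t\ge0$ with $z+td'\in\Omega$.*

*If $d$ is favored, the epoch has exactly $\ell$ iterations and ends by accepting $z+2^{-\ell}d$. The next epoch starts with step $1/2$ and no passing point in the queue.*

*Proof.* In the $i$th iteration of the epoch, the favored step is $2^{-i}$. The other steps are halved only at the ends of rounds, so during the first $\ell$ iterations they satisfy $\Delta\ge2^{-h}$. By (ii), their trial points decrease $f$ by at most $2^{-h}\Delta\le\Delta^2$, and none of them passes. The conclusion follows from (i). ∎

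### 4.2. The exponent

**Theorem 4.2.** *Let $\tau\ge1$ be an integer and $0<\varepsilon<1/2$. There are a linear objective on a box in $\mathbb R^2$, with $\gamma\le2$ and $f_{\rm gap}\le2$, and a run of Algorithm 1 obeying $\tau_m=\tau$, such that $\chi(x_k)>\varepsilon$ throughout at least the first*
$$\tfrac12(2\varepsilon)^{-2\tau}\log_2\tfrac1{2\varepsilon}$$
*rounds. If the box is required to be $[0,1]^2$, the same holds for $(2\varepsilon)^{-\tau}\log_2\frac1{2\varepsilon}$ rounds.*

*Proof.* Choose the integer $h\ge1$ with $2^{-h-1}\le\varepsilon<2^{-h}$, and put $\ell=\tau h$. Let
$$f(u,v)=-2^{1-\ell}u-2^{-h}v\quad\text{on }[0,R]\times[0,1],$$
where $R=2^{\ell-1}$ or $R=1$. Along $e_1$, every step $\Delta\ge2^{1-\ell}$ fails. The step $2^{-\ell}$ passes whenever it is feasible.

Favor $e_1$. By induction and Lemma 4.1, each of the first $R2^\ell$ epochs consists of exactly $h$ rounds and increases $u$ by $2^{-\ell}$. During these epochs $v=0$, so $\chi\ge2^{-h}>\varepsilon$. They occupy $hR2^{\tau h}$ rounds, and $2^h\ge1/(2\varepsilon)$. Afterward, continue the run by collecting every point at once. ∎

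This example needs steps of order $\varepsilon^\tau$. If steps below a stopping tolerance $\Delta_{\rm tol}$ are suppressed, Proposition 3.10 limits the number of successes to $(q+1)f_{\rm gap}/\rho(\Delta_{\rm tol})$. The theorem thus concerns runs with no tolerance, or with a sufficiently small one.

### 4.3. Prescribing the steps

The next two examples fix the iterates first and then fit an objective to them, as in the slow examples of Cartis, Gould, and Toint [4]. Audet [1] gave counterexamples of a similar character for synchronous pattern search with simple decrease.

Call a sequence $(\ell_j)_{j\ge0}$ of positive integers *admissible* if $|\ell_{j+1}-\ell_j|\le1$ for all $j$ and $U=\sum_j2^{-\ell_j}<\infty$. Put $s_j=2^{-\ell_j}$, $s_{-1}=s_0$, and $u_j=s_0+\dots+s_{j-1}$. Define $g$ on $[0,\infty)$ as follows:

- $g(u_j)=\min\{s_{j-1},s_j\}$;
- $g=s_j$ on the middle half of $[u_j,u_{j+1}]$, and $g$ is affine on each outer quarter;
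- $g=0$ on $[U,\infty)$.

Then $s_j/2\le g\le s_j$ on $[u_j,u_{j+1}]$. Since $s_j\to0$, the function $g$ is continuous at $U$, and it is $2$-Lipschitz. Let
$$\varphi(u)=-\tfrac54\int_0^ug .$$

**Lemma 4.3.** *Let $\Phi$ be continuously differentiable with $\frac65g\le-\Phi'\le\frac43g$. Then, for all $j$,*
$$\Phi(u_j)-\Phi(u_j+s_j)>s_j^2,\qquad\Phi(u_j)-\Phi(u_j+\Delta)\le\Delta^2\quad\text{for }\Delta=2s_j,4s_j,8s_j,\dots.$$

*Proof.* The integral of $g$ over $[u_j,u_{j+1}]$ is at least $\frac78s_j^2$, and $\frac65\cdot\frac78>1$. This gives the first inequality.

Since $s_{i+1}-s_i\le s_i$, we have $s_i\le s_j+(u_i-u_j)$ for $i\ge j$. Hence $g(u_j+t)\le s_j+t$ for $t\ge0$. For $\Delta\ge4s_j$, the decrease is at most $\frac43(s_j\Delta+\Delta^2/2)\le\Delta^2$.

Finally, if $u_j\le u_i<u_j+2s_j$, then $s_i<3s_j$. Both $s_i$ and $s_j$ are powers of two, so $s_i\le2s_j$. The decrease for $\Delta=2s_j$ is therefore at most $\frac43(s_j^2+2s_j^2)=\Delta^2$. ∎

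### 4.4. Necessity of the delay conditions

**Theorem 4.4.** *Let $(\tau_m)$ be positive integers for which (1.1) fails. There are an objective with Lipschitz gradient on a compact box in $\mathbb R^2$ and a run of Algorithm 1 obeying $(\tau_m)$ such that $x_k$ converges and $\inf_k\chi(x_k)>0$.*

*Proof.* By (3.3), there is $L$ with $\sum_m2^{-W_m/2}<\infty$, where $W_m=W_m(L)=k_{m+L}-k_m$. Define
$$\Lambda(k)=\min_{m\ge0}\sqrt{W_m^2+|k-k_m|}\ \ge1 .$$
The function $\Lambda^2$ is $1$-Lipschitz. Using $\sqrt{a^2+b^2}\ge(a+b)/2$, we get
$$\sum_{k\ge0}2^{-\Lambda(k)}\le\sum_m2^{-W_m/2}\sum_{i\in\mathbb Z}2^{-\sqrt{|i|}/2}<\infty.$$

Set $c_0=0$, $\ell_j=\lfloor\Lambda(c_j)\rfloor$, and $c_{j+1}=c_j+\ell_j$. Then $\sum_j2^{-\ell_j}\le2\sum_k2^{-\Lambda(k)}<\infty$, and
$$|\Lambda(c_{j+1})-\Lambda(c_j)|\le\frac{\ell_j}{\Lambda(c_{j+1})+\Lambda(c_j)}<1 .$$
So $(\ell_j)$ is admissible.

If $c_j\in I_{m-1}$, then
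$$\ell_j\le\sqrt{W_m^2+k_m-c_j}\le W_m+k_m-c_j,$$
which means $c_{j+1}\le k_{m+L}$. Hence the iterations $c_j,\dots,c_{j+1}-1$ meet at most $L+1$ rounds.

Take
$$f(u,v)=\varphi(u)-2^{-L-1}v\quad\text{on }[0,U+1]\times[0,1],$$
and always favor $e_1$. Apply Lemma 4.3 and Lemma 4.1 with $h=L+1$. By induction, epoch $j$ starts at iteration $c_j$ with best point $(u_j,0)$. Thus $x_k\to(U,0)$, while $\chi(x_k)\ge2^{-L-1}$ for all $k$. ∎

For the full limit, arbitrarily long rounds are harmful no matter how rare they are.

**Theorem 4.5.** *Let $(\tau_m)$ be any unbounded sequence of positive integers. There are an objective with Lipschitz gradient on a compact box in $\mathbb R^3$ and a run of Algorithm 1 obeying $(\tau_m)$ such that $\limsup_k\chi(x_k)\ge1/4$.*

*Proof.* The variables are $(u,v,w)$, and $w$ will remain zero. The run consists of stages $i=2,3,\dots$. Stage $i$ begins with *advancing* epochs, which increase $u$ while $v\in\{0,1\}$. It ends with a *crossing*, which moves $v$ to the other end of $[0,1]$. The crossing has $2^{\lambda_i}$ epochs of $\lambda_i$ iterations each, where $\lambda_i=2i+13$.

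*Timing.* We choose the lengths of the advancing epochs so that each crossing falls inside a single round. Let stage $i$ start at iteration $a$. Since $(\tau_m)$ is unbounded, we can choose $m$ with
$$k_m-a\ge2i,\qquad\tau_m\ge i+\lambda_i2^{\lambda_i}.$$
Let $P\ge i$ be the largest integer for which the list
$$i,\ i+1,\ \dots,\ P,\ P,\ \dots,\ i+1,\ i$$
has sum at most $k_m-a$. The remainder is at most $2P+1$, so it equals $cP+r$ with integers $0\le c\le2$ and $0\le r<P$. Insert $c$ more copies of $P$ and one more copy of $\max\{r,i\}$, each next to an equal entry.

The resulting list gives the lengths of the advancing epochs of stage $i$. Its sum lies in $[k_m-a,\,k_m-a+i]$, so the crossing lies within $I_m$.

Let $(\ell_j)$ be the concatenation of these lists. The list of stage $i$ starts and ends with $i$, has no entry below $i$, and contains no value more than five times. It thus contributes at most $10\cdot2^{-i}$ to $\sum_j2^{-\ell_j}$. Hence $(\ell_j)$ is admissible, and $g\le1/4$.

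*The objective.* Let $\zeta(t)=(1-t^2)^2$ for $|t|\le1$, and $\zeta(t)=0$ otherwise. Then $|\zeta'|\le2$, and $\zeta'$ is $8$-Lipschitz. Let $u_j$ be the node at which the advancing epochs of stage $i$ end, so that $s_j=2^{-i-1}$. Put
$$b_i(u)=(-1)^{i+1}2^{-10}s_j^2\,\zeta\big(8(u-u_j)/s_j\big).$$
Then $|b_i(u_j)|=2^{1-\lambda_i}$. The supports of the $b_i$ are disjoint, and each contains only one node. On the support of $b_i$ we have $g\ge s_j/2$ and $|b_i'|\le s_j/64$. Also $b_i'$ is $\frac12$-Lipschitz. So $b=\sum_ib_i$ has a Lipschitz derivative, and $|b'|\le g/20$.

Define
$$f(u,v,w)=\varphi(u)+b(u)v-v(1-v)w\quad\text{on }[0,U+1]\times[0,1]^2 .$$
Its gradient is Lipschitz, and
$$\tfrac65g(u)\le-\partial_uf\le\tfrac43g(u)\le\tfrac13 .\tag{4.1}$$

*The run.* We verify the hypotheses of Lemma 4.1 epoch by epoch.

In an advancing epoch at $(u_j,v,0)$, favor $e_1$. Hypothesis (i) holds with $\ell=\ell_j$, by (4.1) and Lemma 4.3. No other direction decreases $f$:

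- along $-e_1$, this follows from (4.1);
- along $e_3$, it follows from $v(1-v)=0$;
- along $\pm e_2$, either $b(u_j)=0$, or a crossing has just brought $v$ to the minimizer of $b(u_j)v$ on $[0,1]$.

Thus hypothesis (ii) holds for every $h$.

In a crossing epoch of stage $i$, favor $e_2$ if $i$ is even and $-e_2$ if $i$ is odd. Along this direction $f$ is affine with slope $-2^{1-\lambda_i}$, so (i) holds with $\ell=\lambda_i$. Along the other directions, $f$ decreases at rate at most $\max\{1/3,1/4\}<1/2$. The epoch lies in one round, so (ii) holds with $h=1$.

The run therefore follows the plan. Every crossing visits a point with $v=1/2$ and $w=0$, where the feasible displacement $e_3$ gives $\chi\ge1/4$. ∎

These results can be restated in terms of the delays of individual points.

**Corollary 4.6.** *Let $(\eta_k)$ be a nondecreasing sequence of nonnegative integers. Consider all problems and parameters in the standard case, and all infinite runs in which a point submitted at iteration $k$ leaves the queue by the end of iteration $k+\eta_k$.*

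(i) *All these runs satisfy $\lim_k\chi(x_k)=0$ if and only if $(\eta_k)$ is bounded.*

(ii) *All these runs satisfy $\liminf_k\chi(x_k)=0$ if and only if $\liminf_k\eta_k/\log k=0$.*

*Proof.* Put $k_0=0$, $\tau_m=\eta_{k_m}+1$, and $k_{m+1}=k_m+\tau_m$. Since $(\eta_k)$ is nondecreasing, every run under consideration obeys $(\tau_m)$. For the same reason, the schedule of §4.1 respects the bounds $\eta_k$. Part (i) now follows from Theorems 3.11 and 4.5.

By Theorems 3.12 and 4.4, it remains to show that (1.1) fails exactly when $\liminf_k\eta_k/\log k>0$. Since $L\tau_m\le W_m(L)\le L\tau_{m+L}$, failure means that $\sum_m2^{-L\tau_m}<\infty$ for some $L$. The terms are nonincreasing, so convergence forces $m2^{-L\tau_m}\to0$, and hence $\liminf_m\tau_m/\log m>0$. Conversely, the latter condition gives convergence for large $L$.

If $\liminf_k\eta_k/\log k>0$, this condition holds because $\tau_m>\eta_m$. Now suppose it holds. For $k\in I_m$ we have $k<(m+1)\tau_m$. Thus $\log k=O(\tau_m)=O(\eta_k+1)$, which gives $\liminf_k\eta_k/\log k>0$. ∎

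## 5. A variant that tolerates arbitrary delays

In the examples, the decrease required of a point is set by its own step, which can be far smaller than the other steps. We now tie the requirement to the largest step $\theta_k$. We also replace the reset to $\Delta_{\min}$ by the usual step expansion.

Assume that $\Omega$ is not a single point and that each restart chooses a nonempty direction set. Fix a look-ahead depth $\beta\in\{0,1,\dots,\infty\}$.

**Algorithm 2.** Run Algorithm 1 with the following two changes.

1′. In Step 1, submit only along directions with $\Delta_k(d)\ge2^{-\beta}\theta_k$.

3′. The iteration is successful if some point $y$ collected so far in the current epoch satisfies
$$f(y)<f(x_k)-\alpha r_k^2,\qquad r_k=\max\{\theta_k,\|y-x_k\|\}.$$
In that case set $x_{k+1}=y$, restart at $(y,2r_k)$, and prune the queue.

With $\beta=\infty$, no direction ever waits for another. A rejected point is tested again as $\theta_k$ falls, which costs no new evaluation. The analysis uses the summability of squared steps, as in [7].

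**Theorem 5.1.** *Suppose Condition 3.2 and Assumptions 3.4 and 3.5 hold in the standard case, and every trial point of Algorithm 2 eventually leaves the queue. Put*
$$K=\max\Big\{\frac\gamma{\delta_0},\frac{2\gamma}{\Delta_{\rm act}},2C,M+2\gamma\Big\},\qquad S=\frac43K^2\Big(\delta_0^2+\frac{4f_{\rm gap}}\alpha\Big).$$
*For every splitting of the run into rounds $I_0,I_1,\dots$, whatever their durations,*
$$\sum_{m\ge0}\max_{k\in I_m}\chi(x_k)^2\le2S .$$
*Hence $\chi(x_k)\to0$, and at most $2S\varepsilon^{-2}$ rounds contain an iterate with $\chi(x_k)>\varepsilon$. If $\beta<\infty$ and $|\mathcal D_k|\le D$ for all $k$, then at most $(\beta+1)DS\varepsilon^{-2}$ trial points are submitted from such iterates.*

*Proof.* Lemma 3.8(i) and (ii) remain valid. Their proofs use only the restart, Step 4, and the fact that directions with the largest step have a trial point in the queue.

We first show by induction that
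$$\chi(x_k)\le K\theta_k\quad\text{for all }k.\tag{5.1}$$
For $k=0$, use $\chi\le\gamma$. An unsuccessful iteration with $\theta_{k+1}=\theta_k$ changes neither side.

Suppose iteration $k$ is unsuccessful and $\theta_{k+1}=\theta_k/2$. If $\theta_k>\Delta_{\rm act}$, then $\chi(x_k)\le\gamma\le K\theta_{k+1}$. Otherwise apply Lemma 3.8(ii) at iteration $k+1$ with $\Delta=\theta_k$. The points $x_k+\theta_kd$, $d\in\mathcal G$, have been collected by iteration $k$, and Step 3′ of that iteration rejects them with $r_k=\theta_k$. Lemma 3.7(i) gives $\chi(x_k)\le C\theta_k\le K\theta_{k+1}$.

If iteration $k$ is successful, Lemma 3.7(ii) gives
$$\chi(x_{k+1})\le K\theta_k+(M+2\gamma)\|x_{k+1}-x_k\|\le2Kr_k=K\theta_{k+1}.$$
This proves (5.1).

Call a maximal interval of iterations on which $(x_k,\theta_k)$ is constant a *phase*. Within an epoch, $\theta$ is halved from one phase to the next. Each epoch starts with $\theta=\delta_0$ or $\theta=2r_k$, and the sum of $r_k^2$ over successful iterations is at most $f_{\rm gap}/\alpha$. So the sum of $\theta^2$ over all phases is at most $\frac43(\delta_0^2+4f_{\rm gap}/\alpha)$. By (5.1), the sum of $\chi^2$ over all phases is at most $S$.

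By Lemma 3.8(i), a phase meets at most two rounds. This proves the bound $2S$. A splitting into rounds exists because every trial point leaves the queue, so the limit follows.

Finally, at most $S\varepsilon^{-2}$ phases have $\chi>\varepsilon$. In one phase, each direction is submitted at most once with each of the steps $\theta,\theta/2,\dots,2^{-\beta}\theta$. This gives the last bound. ∎

## 6. Conclusions

For the quadratic forcing function, we have found the exact deterministic delay conditions under which the algorithm of [9] guarantees $\lim\chi(x_k)=0$ and $\liminf\chi(x_k)=0$. With bounded delays every accumulation point is stationary, but the delay bound appears in the exponent of the worst-case complexity. This dependence comes from the acceptance and restart rules. Algorithm 2 changes those rules and recovers the $\varepsilon^{-2}$ order of the synchronous theory under arbitrary finite delays.

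Two questions remain. On a box of fixed size, our bounds place the exponent of Algorithm 1 between $\tau$ and $2\tau$ without determining it. For general forcing functions, we have shown that (3.2) is sufficient but not that it is necessary.

## References

[1] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

[3] A. Brilli, A. Cristofari, G. Liuzzi, and S. Lucidi, *Complexity results and active-set identification of a derivative-free method for bound-constrained problems*, arXiv:2402.10801, 2024.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

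[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity*, IMA J. Numer. Anal., 32 (2012), pp. 1662–1695.

[6] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[7] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic descent*, SIAM J. Optim., 25 (2015), pp. 1515–1541.

[8] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic feasible descent for bound and linearly constrained problems*, Comput. Optim. Appl., 72 (2019), pp. 525–559.

[9] J. D. Griffin, T. G. Kolda, and R. M. Lewis, *Asynchronous parallel generating set search for linearly constrained optimization*, SIAM J. Sci. Comput., 30 (2008), pp. 1892–1924.

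[10] R. Hannah and W. Yin, *On unbounded delays in asynchronous parallel fixed-point algorithms*, arXiv:1609.04746, 2016.

[11] P. D. Hough, T. G. Kolda, and V. J. Torczon, *Asynchronous parallel pattern search for nonlinear optimization*, SIAM J. Sci. Comput., 23 (2001), pp. 134–156.

[12] T. G. Kolda, *Revisiting asynchronous parallel pattern search for nonlinear optimization*, SIAM J. Optim., 16 (2005), pp. 563–586.

[13] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, SIAM J. Optim., 17 (2006), pp. 943–968.

[14] T. G. Kolda and V. J. Torczon, *On the convergence of asynchronous parallel pattern search*, SIAM J. Optim., 14 (2004), pp. 939–964.

[15] S. Le Digabel, A. Lesage-Landry, S. Mendoza, and C. Tribes, *Parallel versions of the mesh adaptive direct search algorithm*, arXiv:2607.08872, 2026.

[16] K. Mishchenko, F. Iutzeler, and J. Malick, *A distributed flexible delay-tolerant proximal gradient algorithm*, SIAM J. Optim., 30 (2020), pp. 933–959.

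[17] L. Roberts and C. W. Royer, preprint on polling sets and the complexity of constrained direct search, as described in *From Frank-Wolfe to projected-vertex descent*, arXiv:2612.20602, 2026, §J.6.

[18] L. N. Vicente, *Worst case complexity of direct search*, EURO J. Comput. Optim., 1 (2013), pp. 143–153.

[19] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson, *Optimal convergence rates of totally asynchronous optimization*, arXiv:2203.04611, 2022.
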